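# Optimal convergence rates of the policy gradient primal-dual method for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider finite discounted Markov decision processes with one constraint and the Policy Gradient Primal-Dual (PG-PD) method, which takes one projected gradient step in the policy and one in the multiplier per iteration. Ding, Zhang, Başar, and Jovanović proved that its average optimality gap and constraint violation after $T$ iterations are $O(T^{-1/4})$, and later work obtained $O(T^{-1/3})$. We show that the same iteration, with predetermined stepsizes and averaging over the second half of the run, attains $O(\log T/T)$ from any initial point. The constant depends only on the discount factor and the feasibility margin. For bounded nonincreasing dual stepsizes we prove a matching dimension-free lower bound, including the logarithm. For the average of all iterates we obtain a dimension-free rate $O(T^{-1/2})$, whose exponent is also optimal, and an instance-dependent rate $O(1/T)$ at every fixed primal stepsize.**

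## I. Introduction

A constrained Markov decision process (CMDP) asks for a policy that maximizes one expected return while keeping another above a threshold [1]. The most direct way to search for such a policy is gradient ascent-descent on the Lagrangian. When the variables are the action probabilities themselves, this is the PG-PD method.

Ding, Zhang, Başar, and Jovanović [2, Theorem 1] gave a global non-asymptotic guarantee for PG-PD. For a fixed feasibility margin, they bound the average optimality gap and constraint violation by a multiple of
$$\frac{|S||A|\,\|d_\rho^{\pi^\star}/\rho\|_\infty^2}{(1-\gamma)^6\,T^{1/4}},$$
provided that the initial policy earns at least the optimal constrained reward. Faster algorithms have since been designed by changing the iteration. We ask how fast the original iteration can be.

*Our contribution:* We keep the update, the dual interval, and the assumptions on the CMDP from [2], and we allow any initialization.

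- With a large constant primal stepsize and a geometric dual schedule, the average over the second half of the run has error $O(\log T/T)$. The bound involves no dimension, distribution mismatch coefficient, or action gap. An arbitrary fixed primal stepsize gives $O(T^{-2/5}\log T)$ (Theorem 1).
- In the format of [2], with constant stepsizes and all iterates averaged, we obtain a dimension-free $O(T^{-1/2})$ bound. Moreover, for every primal stepsize and every sufficiently small dual stepsize, the cumulative gap and violation are bounded above uniformly in $T$ (Theorem 2).
- The dimension-free rates $\log T/T$ and $T^{-1/2}$ are optimal in their stepsize classes (Theorem 7).

*Related work:* The $T^{-1/4}$ bound also appears in [3]. The best rate that we know for this method is the $O(T^{-1/3})$ of Ying et al. [4], who allow concave objectives. Their $O(T^{-1/2})$ rate needs strong concavity in the occupancy measure, which a standard CMDP lacks. The natural gradient variant attains $O(T^{-1/2})$ [5].

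Rates $\widetilde O(1/T)$ are known for other algorithms, which use modified multipliers and inner loops [6], regularization and acceleration [7], or proximal and bundle-level subproblems [8]. Linear rates are known with bisection or cutting planes on a regularized dual [9], [10] and, with instance-dependent constants, with optimistic updates [11]. Our optimality statements concern PG-PD and do not apply to those algorithms.

Several of our tools have precedents. The comparison of projected policy gradient with policy iteration is developed in [12], [13]. Lemmas 3 and 6 adapt the statewise improvement and finite termination ideas of Liu et al. [13] to a moving multiplier. A tracking analysis of a regularized primal-dual method appears in [14]. For dual subgradient methods, Supittayapornpong, Huang, and Neely [15] obtain $O(1/\epsilon)$ complexity by discarding a transient. They assume exact Lagrangian optimization and a unique multiplier, and their constants depend on the sharpness of the dual function. Neely [16] obtains $O(\epsilon^{-1}\log(1/\epsilon))$ for a scheduling problem with one constraint. Geometric subgradient stepsizes are classical [17], as is the averaging argument in Lemma 5 [18], [5]. The main new tool is Lemma 4, which needs no sharpness and only one policy step per dual step.

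*Paper organization:* Section II sets up the problem. Section III states and proves the upper bounds, and Section IV does the same for the lower bounds. Section V concludes. The lemmas are proved in the Appendix.

## II. Constrained Markov Decision Processes

A CMDP has finite state and action sets $S$ and $A$, a transition kernel, a reward $r$ and a utility $g$ mapping $S\times A$ to $[0,1]$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$. Put $H=1/(1-\gamma)$ and fix $b\in(0,H]$. Let $\Pi=\Delta_A^{|S|}$ be the set of stationary policies, and write $\pi(s)=\pi(\cdot\,|\,s)$.

For $f\in\{r,g\}$, let $V_f^\pi(s)=\mathbb E[\sum_{k\ge0}\gamma^kf(s_k,a_k)\mid \pi,s_0=s]$, and let $V_f^\pi(\rho)$ be its mean under $\rho$. The problem is
$$V_r^\star=\max_{\pi\in\Pi}\{V_r^\pi(\rho):V_g^\pi(\rho)\ge b\}.\tag{1}$$
As in [2, Theorem 1], we assume the following throughout.

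*Assumption 1 (Strict Feasibility and Coverage):* Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}(\rho)-b\ge\xi>0$, and $\rho_{\min}:=\min_s\rho(s)>0$.

Write $V_\lambda^\pi$ and $Q_\lambda^\pi$ for the state and state-action values of the reward $r+\lambda g$, and $V_\lambda^*$ and $Q_\lambda^*$ for their unconstrained optima. The dual function
$$D(\lambda)=\max_{\pi\in\Pi}\{V_r^\pi(\rho)+\lambda(V_g^\pi(\rho)-b)\}=V_\lambda^*(\rho)-\lambda b$$
is a maximum of finitely many affine functions, because deterministic policies suffice. Strong duality states that $\min_{\lambda\ge0}D(\lambda)=V_r^\star$ [1].

Set $R=2H/\xi$ and $\Lambda=[0,R]$, and note that $R\ge2$ because $\xi\le H$. Since
$$D(\lambda)\ge\xi\lambda\quad(\lambda\ge0)\qquad\text{and}\qquad D(0)\le H,\tag{2}$$
every optimal multiplier $\lambda^\star$ lies in $[0,R/2]$.

## III. Algorithm and Convergence

### A. Policy Gradient Primal-Dual (PG-PD) Method

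Let $d_\rho^\pi$ be the normalized discounted state distribution, so that $Hd_\rho^\pi(s)\ge\rho(s)$. The derivative of the Lagrangian with respect to $\pi(a\,|\,s)$ is $Hd_\rho^\pi(s)Q_\lambda^\pi(s,a)$ [19]. Denote the gap and the slack of the $t$-th policy by
$$u_t=V_r^\star-V_r^{\pi_t}(\rho),\qquad c_t=V_g^{\pi_t}(\rho)-b.$$
Both lie in $[-H,H]$. With Euclidean projections $\mathcal P$, the method of [2] is
$$\begin{aligned}\pi_{t+1}(s)&=\mathcal P_{\Delta_A}\big(\pi_t(s)+\alpha_tHd_\rho^{\pi_t}(s)\,Q_{\lambda_t}^{\pi_t}(s,\cdot)\big),\\ \lambda_{t+1}&=\mathcal P_\Lambda(\lambda_t-\beta_tc_t).\end{aligned}\tag{3}$$
In this section the primal stepsize $\alpha_t=\alpha$ is constant, and $\pi_0\in\Pi$ and $\lambda_0\in\Lambda$ are arbitrary.

For $1\le N\le T$, let $\bar u$ and $\bar c$ be the averages of $u_t$ and $c_t$ over the window $T-N\le t<T$. The error is
$$\mathcal E_{T,N}=\max\{\bar u,\,[-\bar c]_+\}\le H.$$
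It bounds the gap and the violation of the mixture that draws one policy uniformly from the window. The theorem of [2] bounds $\mathcal E_{T,T}$.

### B. Convergence and Optimality

**Theorem 1 (Second-Half Average):** Let $T=2N$ with $N\ge2$, and run (3) with
$$\beta_t=\frac{\omega}{3H\xi}\;q^{-\min\{t,N\}/N}.$$

(a) If $\alpha\ge N^2/\rho_{\min}$, $\omega=1$, and $q=N$, then
$$\mathcal E_{T,N}\le\frac{384}{(1-\gamma)^3\xi}\cdot\frac{\log N}{N}.$$

(b) Let $\alpha>0$ be arbitrary, put $\kappa=\max\{1,1/(\alpha\rho_{\min})\}$, and let $N\ge\kappa$. If $\omega=\kappa^{-2/5}N^{-3/5}$ and $q=(N/\kappa)^{1/5}$, then
$$\mathcal E_{T,N}\le\frac{384}{(1-\gamma)^3\xi}\Big(\frac\kappa N\Big)^{2/5}\log N.$$

Part (a) lowers the iteration complexity of PG-PD from $O(\epsilon^{-4})$ in [2] and $O(\epsilon^{-3})$ in [4] to $O(\epsilon^{-1}\log(1/\epsilon))$. Its primal stepsize is large, so the policy update is close to a policy iteration step. Part (b) improves both earlier rates even at the primal stepsize of [2].

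**Theorem 2 (Average of All Iterates):** Run (3) with $\beta_t=\beta$.

(a) If $\alpha\ge\sqrt T/\rho_{\min}$ and $\beta=R/\sqrt{H^3T}$, then
$$\mathcal E_{T,T}\le\frac{10}{(1-\gamma)^{5/2}\,\xi\,\sqrt T}.$$

(b) For every $\alpha>0$ there are $\bar\beta>0$ and $C<\infty$, depending only on the CMDP, $\xi$, and $\alpha$, such that
$$\mathcal E_{T,T}\le\frac{C}{\beta T}\qquad\text{for all }0<\beta\le\bar\beta\text{ and all }T\ge1.$$

Part (b) does not require a unique optimal policy or multiplier. It shows that the exact stepsizes of [2], with $\alpha$ fixed and $\beta\propto T^{-1/2}$, give $O(T^{-1/2})$ on each instance. A fixed $\beta\le\bar\beta$ gives $O(1/T)$.

### C. Joint Drift of the Policy and the Multiplier

Define
$$e_t=\|V_{\lambda_t}^*-V_{\lambda_t}^{\pi_t}\|_\infty\le H(1+R)\le2HR,\qquad\delta=\frac1{\alpha\rho_{\min}}.$$
The first lemma charges the growth of $e_t$ to the distance that the multiplier actually moves.

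**Lemma 3 (Tracking):** For every $\omega\in(0,1]$ and every $t$,
$$e_{t+1}\le\Big(1-\frac\omega H\Big)e_t+\frac{\omega^2\delta}2+H|\lambda_{t+1}-\lambda_t|.$$

The dual function may be almost flat near its minimizers, so the multiplier may approach them very slowly. We instead track its distance to an interval on which the slopes of $D$ are small. For $\sigma\in\mathbb R$, fix
$$\mu_\sigma\in\operatorname*{arg\,min}_{\lambda\in\Lambda}\{D(\lambda)-\sigma\lambda\}.$$
Adding the two optimality inequalities shows that $\mu_{-\epsilon}\le\mu_\epsilon$ for $\epsilon>0$.

**Lemma 4 (Joint Drift):** Let $\epsilon\in(0,H]$ and $\omega\in(0,1]$ satisfy $\omega^2\delta\le H\epsilon\beta_t$ for all $t$. Put
$$K=\frac{3H^2}\omega,\qquad J=[\mu_{-\epsilon},\mu_\epsilon],\qquad\Phi_t=\operatorname{dist}(\lambda_t,J)+\frac{e_t}{2H}.$$
Then $\Phi_0\le2R$ and
$$\Phi_{t+1}\le\max\{\Phi_t-\epsilon\beta_t/4,\;3K\beta_t\}.\tag{4}$$
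If the dual stepsize equals $\beta$ at times $t,\dots,t+N-1$, then
$$|\lambda_{t+N}-\lambda_t|\le\Phi_t+3K\beta+2\epsilon\beta N.\tag{5}$$

**Lemma 5 (Averaging):** Suppose that $\beta_t=\beta$ on the window. For all $\lambda\in\Lambda$ and $\nu\in(0,1]$,
$$\bar u-\lambda\bar c\le\frac{(\lambda_{T-N}-\lambda)^2-(\lambda_T-\lambda)^2}{2\beta N}+B(\nu),$$
where
$$B(\nu)=\frac{2H^2R}{\nu N}+\frac{H\nu\delta}2+\frac{3H^3\beta}{2\nu}.$$

**Lemma 6 (Identification):** For every $\mu\in\Lambda$ there are $\zeta_\mu>0$ and an integer $k_\mu\ge1$, depending only on $\mu$, $\alpha$, and the CMDP, with the following property. If $t\ge k_\mu$ and $e_j+H|\lambda_j-\mu|\le\zeta_\mu$ for $t-k_\mu\le j<t$, then $V_r^{\pi_t}(\rho)+\mu c_t=D(\mu)$.

*Proof of Theorem 1:* Put $K=3H^2/\omega$ and
$$\epsilon=\frac{16K\log N}N=\frac{48H^2\log N}{\omega N}.$$
Both parts assert that $\mathcal E_{T,N}\le4R\epsilon$. If $\epsilon>\xi/3$, this follows from $\mathcal E_{T,N}\le H$, so assume $\epsilon\le\xi/3$. In both parts,
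$$\omega\le1,\qquad1\le q\le N,\qquad q^2\ge\omega N,\qquad\omega^2\delta\le\frac1{Nq}.$$
Since $\epsilon\le H/3$, we have $\omega N\ge144\log2>64$, and hence $q>8$.

The first dual stepsize is $\beta_0=R/(2K)$ and the smallest is $\beta:=\beta_N=R/(2Kq)$. Thus $H\epsilon\beta=8HR\log N/(Nq)\ge\omega^2\delta$, and Lemma 4 applies.

We first show that $\Phi_t\le4K\beta_t$ for all $t$. At $t=0$ this is $\Phi_0\le2R$. If it holds at $t$, then (4) and $\epsilon\le K$ give
$$\Phi_{t+1}\le4K\beta_t-\frac{\epsilon\beta_t}4=4K\beta_t\Big(1-\frac{\log N}N\Big)\le4K\beta_tq^{-1/N}\le4K\beta_{t+1}.$$
Now (5) and $\epsilon N\ge7K$ yield
$$|\lambda_T-\lambda_N|\le7K\beta+2\epsilon\beta N\le3\epsilon\beta N.\tag{6}$$

To bound the optimality gap, take $\nu=1$ in part (a) and $\nu=\omega q=\kappa^{-3/5}N^{-2/5}$ in part (b). In both cases
$$\omega\le\nu\le1,\qquad\nu\delta\le\frac1{\omega N},\qquad\frac\beta\nu=\frac R{6H^2\omega N}.$$
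Therefore $B(\nu)\le3H^2R/(\omega N)\le R\epsilon$. Lemma 5 with $\lambda=0$, together with (6), gives
$$\bar u\le\frac{R\,|\lambda_T-\lambda_N|}{\beta N}+R\epsilon\le4R\epsilon.$$

To bound the violation, note that (2) implies
$$(\xi-\epsilon)\mu_\epsilon\le D(\mu_\epsilon)-\epsilon\mu_\epsilon\le D(0)\le H,$$
so $\mu_\epsilon\le3R/4$. For $t\ge N$ it follows that $\lambda_t\le\mu_\epsilon+\Phi_t\le3R/4+2R/q<R$. The projection at $R$ is therefore inactive on the window, which gives $-\beta c_t\le\lambda_{t+1}-\lambda_t$. Summing and using (6), we obtain $-\bar c\le3\epsilon$. ∎

*Proof of Theorem 2:* (a) The claimed bound equals $5RH^{3/2}/\sqrt T$ and is trivial for $T<H$. For $T\ge H$, Lemma 5 with $\nu=1$ gives, for every $\lambda\in\Lambda$,
$$\bar u-\lambda\bar c\le\frac{R^2}{2\beta T}+\frac{2H^2R}T+\frac H{2\sqrt T}+\frac{3H^3\beta}2\le\frac{5RH^{3/2}}{\sqrt T}.$$
The choice $\lambda=0$ bounds the gap. Strong duality gives $\bar u\ge\lambda^\star\bar c$, so the choice $\lambda=R$ bounds $(R-\lambda^\star)(-\bar c)$. Since $R-\lambda^\star\ge1$, it also bounds the violation.

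(b) Below, "small $\beta$" means smaller than a positive number that depends only on the CMDP, $\xi$, and $\alpha$.

*Step 1: approach to the optimal multipliers.* Let $[\lambda_-,\lambda_+]\subset[0,R/2]$ be the set of optimal multipliers, and let $\ell=\lambda_+-\lambda_-$. Fix $\epsilon\in(0,H]$ smaller than the absolute value of every nonzero slope of $D$. Then $J=[\lambda_-,\lambda_+]$.

For small $\beta$, Lemma 4 applies with $\omega=\sqrt{H\epsilon\beta/\delta}$. Iterating (4) gives
$$\Phi_t\le3K\beta=O(\sqrt\beta)\qquad\text{for }t\ge t_1:=\lceil8R/(\epsilon\beta)\rceil.\tag{7}$$
For small $\beta$ and $t\ge t_1$, the projection at $R$ is thus inactive, and
$$-\beta c_t\le\lambda_{t+1}-\lambda_t.\tag{8}$$

*Step 2: exact Lagrangian optimality.* For each $\mu\in J$, choose a radius $0<w_\mu\le\zeta_\mu/(4H)$, with $w_\mu\le\ell/8$ if $\ell>0$. By compactness there is a finite set $F\subset J$ such that the intervals $(\mu-w_\mu,\mu+w_\mu)$, $\mu\in F$, cover $J$. Let $k=\max_{\mu\in F}k_\mu$. These choices do not depend on $\beta$.

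Let $\beta$ be small and $t\ge t_1+k$. By (7), some $\hat\lambda_t\in F$ satisfies $|\lambda_t-\hat\lambda_t|\le2w_{\hat\lambda_t}$. For $t-k\le j<t$,
$$e_j+H|\lambda_j-\hat\lambda_t|\le6HK\beta+kH^2\beta+2Hw_{\hat\lambda_t}\le\zeta_{\hat\lambda_t}.$$
Lemma 6 and $D(\hat\lambda_t)=V_r^\star$ now give $u_t=\hat\lambda_tc_t$. Strong duality gives $u_t\ge\lambda c_t$ for every $\lambda\in J$. Hence $c_t>0$ forces $\hat\lambda_t=\lambda_+$, and $c_t<0$ forces $\hat\lambda_t=\lambda_-$.

*Step 3: telescoping.* Let $\phi$ be a continuous function with slope $\lambda_-$ to the left of the midpoint of $J$ and slope $\lambda_+$ to its right. We claim that, for small $\beta$ and $t\ge t_1+k$,
$$\beta u_t=\phi(\lambda_t)-\phi(\lambda_{t+1}).\tag{9}$$
Both sides vanish if $c_t=0$ or $\lambda_+=0$, so assume that neither holds.

If $c_t>0$, then $\lambda_t\ge\lambda_+/2$. This follows from $|\lambda_t-\lambda_+|\le\ell/4$ when $\ell>0$, and from (7) when $\ell=0$. The projection at $0$ is therefore inactive for small $\beta$, and $\lambda_{t+1}=\lambda_t-\beta c_t$ for either sign of $c_t$.

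If $\ell>0$, take $H\beta<\ell/4$, so that $\lambda_t$ and $\lambda_{t+1}$ lie on the same side of the midpoint as $\hat\lambda_t$. If $\ell=0$, then $\phi$ is affine. In both cases $\phi$ has slope $\hat\lambda_t$ along the step, which proves (9).

The first $t_1+k$ iterations contribute at most $H$ each to the cumulative gap and violation. Summing (8) and (9) over the remaining iterations gives
$$T\,\mathcal E_{T,T}\le H(t_1+k)+R^2/\beta\le C/\beta.\qquad∎$$

## IV. Lower Bounds

### A. Optimality of the Rates

Fix $T$, a window length $N\le T$, and positive stepsizes $(\alpha_t,\beta_t)_{t<T}$. Consider all one-state CMDPs with $\gamma=0$ and $b=1/2$ that satisfy Assumption 1 with $\xi=1/3$, so that $\Lambda=[0,6]$. Start (3) from $\lambda_0=0$ and the uniform distribution on the reward-maximizing actions. This initialization meets the requirement of [2]. Let $\mathcal E^*$ be the supremum of $\mathcal E_{T,N}$ over these CMDPs.

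**Theorem 7 (Lower Bounds):** There are absolute constants $C_0>0$ and $T_0$ such that the following hold for $T\ge T_0$.

(a) For all stepsizes, $\mathcal E^*\ge1/(6N)$.

(b) If $1\ge\beta_0\ge\beta_1\ge\cdots$, then $\mathcal E^*\ge\log T/(4T)$.

(c) If $\beta_t$ is constant, then $\mathcal E^*\ge C_0/\sqrt T$.

(d) If $N=T$ and all $\beta_t\le1$, then $\mathcal E^*\ge C_0/\sqrt{T\log T}$.

On this class, the schedule of Theorem 1(a) is nonincreasing with $\beta_0=1$. Thus (b) matches Theorem 1(a), and (c) matches Theorem 2(a). Parts (c) and (d) explain why Theorem 1(a) both varies the dual stepsize and discards early iterates.

The number of actions is chosen after the stepsizes. The theorem therefore concerns dimension-free guarantees, and it does not cover schedules tuned to $|A|$ or to the observed iterates.

### B. Hard Instances

An action *type* is a pair $(r,c)$, with utility $g=c+1/2$. Given finitely many types, the *greedy run* starts from $\lambda_0=0$ and the type that maximizes $r$. It updates the multiplier as in (3), and at time $t+1$ it plays the type that maximizes $r+\lambda_tc$.

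**Lemma 8 (Replication):** Suppose that the maximizing type at $\lambda_t$ is unique for all $t\le T-2$ along the greedy run. If every type is represented by $n$ identical actions and $n$ is large enough, then for all $t<T$ the PG-PD policy $\pi_t$ is uniform on the copies of the type played by the greedy run.

We use two families, and we call a greedy run *tie-free* if it satisfies the hypothesis of Lemma 8.

For $0<\mu\le2$ and $0<\epsilon\le1/6$, the instance $\mathcal M(\mu,\epsilon)$ has the types $(1,-\epsilon)$ and $(1-\mu(\epsilon+1/3),\,1/3)$. Here $u_t=\mu c_t$, $c_0=-\epsilon$, and
$$c_{t+1}=-\epsilon\ \text{ if }\lambda_t<\mu,\qquad c_{t+1}=1/3\ \text{ if }\lambda_t>\mu.$$

For $1/2\le\mu\le3/4$ and $0<d\le1/8$, the instance $\mathcal M'(\mu,d)$ has inner types $(1/2-\mu c,\,c)$ with $c=\pm1/4$, and outer types $(1/2-\mu c-d/4,\,c)$ with $c=\pm1/2$. Its optimal value is $1/2$. In a tie-free run, an outer type is played at time $t+1$ exactly when $|\lambda_t-\mu|>d$. The quantity $u_t-\mu c_t$ equals $d/4$ for outer types and $0$ for inner types.

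In each family, the possible values of $\lambda_0,\dots,\lambda_{T-2}$ lie in a finite set that does not depend on $\mu$. Hence the run is tie-free for all but finitely many $\mu$.

*Proof of Theorem 7:* Put $\Sigma_t=\sum_{j=t}^{T-3}\beta_j$ and $t_*=\max\{T-N-1,0\}$. We begin with two restrictions on the stepsizes.

If $\epsilon\Sigma_0<2$, the run on $\mathcal M(2,\epsilon)$ has $\lambda_t<2$ for $t\le T-2$, so its violation is $\epsilon$. Thus
$$0<\epsilon\le1/6\ \text{ and }\ \epsilon\Sigma_0<2\quad\Longrightarrow\quad\mathcal E^*\ge\epsilon.\tag{10}$$
In particular, $\mathcal E^*\ge\min\{1/6,1/\Sigma_0\}$.

For $x\in(0,1]$, let $n(x)$ count the times $t\in[t_*,T-3]$ with $\beta_t>x$. Take a tie-free run on $\mathcal M'(\mu,d)$ with $d=x/8$. At each counted time, $\beta_t|c_t|>2d$. Since $[\mu-d,\mu+d]$ lies in the interior of $\Lambda$, one of $\lambda_t,\lambda_{t+1}$ is outside it. An outer type is then played at time $t+1$ or $t+2$, and both times belong to the window. So the window contains at least $n(x)/2$ outer plays. Because $\bar u-\mu\bar c\le2\mathcal E_{T,N}$, we obtain
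$$x\,n(x)\le128N\mathcal E^*.\tag{11}$$
If all $\beta_t\le1$, we use $n(x)\le T$ for $x\le1/T$ and (11) otherwise to get
$$\Sigma_{t_*}=\int_0^1n(x)\,dx\le1+128N\mathcal E^*\log T.\tag{12}$$

*Part (a).* Take a tie-free run on $\mathcal M(\mu,\epsilon)$ with $\mu\in[1,2]$ and $\epsilon=1/(6N)$. If the second type is played $k$ times in the window, then $\bar c=k(1/3+\epsilon)/N-\epsilon$. For $k=0$ the violation is $\epsilon$. For $k\ge1$ the gap is $\mu\bar c\ge\epsilon$.

*Part (c).* By (a) we may assume $N\ge4$. Then $n(x)\ge N-2\ge N/2$ for $x<\min\{\beta,1\}$, so (11) gives $\mathcal E^*\ge\min\{\beta,1\}/256$. By (10), $\mathcal E^*\ge\min\{1/6,1/(\beta T)\}$. Use the first bound if $\beta\ge T^{-1/2}$ and the second otherwise.

*Part (d).* Here $t_*=0$. If $\mathcal E^*<1/6$, then (10) and (12) give
$$1\le\mathcal E^*\Sigma_0\le1/6+128(\mathcal E^*)^2\,T\log T.$$

*Part (b).* Let $\epsilon=\log T/(4T)$ and suppose that $\mathcal E^*<\epsilon$. We construct a run in which the multiplier undershoots its optimal value and cannot return in time.

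By (10) and (12), $\Sigma_0\ge2/\epsilon$ and $\Sigma_{t_*}\le1+32\log^2T$. If $\beta_t\le3\epsilon\Sigma_{t+1}$ held for all $t<t_*$, then $\Sigma_0\le e^{3\epsilon T}\Sigma_{t_*}=T^{3/4}\Sigma_{t_*}$, which is impossible for large $T$. Hence there is a first $\tau<t_*$ with
$$\beta_\tau>3\epsilon\Sigma_{\tau+1}.\tag{13}$$
For $t<\tau$, monotonicity gives $\beta_t\le3\epsilon T\beta_{t+1}\le\beta_{t+1}\log T$. So, for large $T$,
$$6\epsilon\beta_{t-2}\le\beta_t\qquad(2\le t\le\tau).\tag{14}$$
For $3\le t\le\tau+1$, define
$$m_t=(\beta_{t-2}+\beta_{t-1})/3-\epsilon\beta_{t-3}.$$
By (14) and monotonicity, $\beta_{t-1}/3\le m_t\le2/3$.

Let $t_0$ be the first time with $\epsilon(\Sigma_0-\Sigma_{t_0})\ge1$. By (13), $\epsilon(\Sigma_0-\Sigma_{\tau+1})>5/3$. For large $T$ we therefore have $t_0\ge4$ and $t_0+2\le\tau$.

Write $y_t=\lambda_t-\mu$. Call $y$ *reachable at time $t$* if, for some $\mu\in[2/3,2]$, the greedy run on $\mathcal M(\mu,\epsilon)$ has $y_t=y$, $c_t=-\epsilon$, and $y_j\ne0$ for $j<t$. We claim that, for $t_0\le t\le\tau+1$, all but finitely many points of $I_t=(-m_t,\epsilon\beta_{t-1})$ are reachable at time $t$.

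For $t\le t_0+2$ and $y\in I_t$, choose
$$\mu=\epsilon(\Sigma_0-\Sigma_t)-y\in(1-\epsilon,\;5/3+3\epsilon)\subset[2/3,2].$$
The multiplier increases and stays below $\mu$ through time $t-1$, so $y$ is reachable.

For $t\ge t_0+3$ we use induction and two kinds of transition.

- A reachable $y\in(-m_{t-1},0)$ at time $t-1$ leads to $y_t=y+\epsilon\beta_{t-1}$ and $c_t=-\epsilon$.
- A reachable $y\in(0,\epsilon\beta_{t-4})$ at time $t-3$ leads to $y_{t-2}=y+\epsilon\beta_{t-3}\in(0,2\epsilon\beta_{t-4})$ and $c_{t-2}=c_{t-1}=1/3$. By (14), $y_{t-1}=y_{t-2}-\beta_{t-2}/3<0$. Hence $y_t=y-m_t$ and $c_t=-\epsilon$. No projection is active, since $m_t\le2/3\le\mu\le2$.

Up to finitely many points, these transitions cover $(-m_{t-1}+\epsilon\beta_{t-1},\,\epsilon\beta_{t-1})$ and $(-m_t,\,-m_t+\epsilon\beta_{t-4})$. The two intervals miss at most one point of $I_t$, because
$$(-m_t+\epsilon\beta_{t-4})-(-m_{t-1}+\epsilon\beta_{t-1})=(1/3+\epsilon)(\beta_{t-3}-\beta_{t-1})\ge0.$$
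This proves the claim.

By (13), $m_{\tau+1}\ge\beta_\tau/3>\epsilon\Sigma_{\tau+1}$. Thus some $y<-\epsilon\Sigma_{\tau+1}$ is reachable at time $\tau+1$. The corresponding run has $y_t<0$ for $\tau+1\le t\le T-2$. It is tie-free and has $c_t=-\epsilon$ throughout the window, which contradicts $\mathcal E^*<\epsilon$. ∎

## V. Conclusion

With bounded nonincreasing dual stepsizes and averaging over a final window, the optimal dimension-free rate of PG-PD is $\Theta(\log T/T)$. With constant stepsizes it is $\Theta(T^{-1/2})$, although each fixed CMDP admits the rate $O(1/T)$. These results concern exact gradients, one constraint, and averaged performance. We do not know whether the exponent $2/5$ in Theorem 1(b) is optimal for a fixed primal stepsize, or whether Theorem 1(a) extends to several constraints.

## References

[1] E. Altman, *Constrained Markov Decision Processes*. CRC Press, 1999.

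[2] D. Ding, K. Zhang, T. Başar, and M. R. Jovanović, "Convergence and optimality of policy gradient primal-dual method for constrained Markov decision processes," in *American Control Conference*, 2022.

[3] D. Ding, K. Zhang, J. Duan, T. Başar, and M. R. Jovanović, "Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs," arXiv:2206.02346.

[4] D. Ying, M. A. Guo, H. Lee, Y. Ding, J. Lavaei, and Z.-J. M. Shen, "Policy-based primal-dual methods for concave CMDP with variance reduction," arXiv:2205.10715.

[5] D. Ding, K. Zhang, T. Başar, and M. R. Jovanović, "Natural policy gradient primal-dual method for constrained Markov decision processes," in *Advances in Neural Information Processing Systems*, 2020.

[6] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian, "Policy optimization for constrained MDPs with provable fast global convergence," arXiv:2111.00552.

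[7] T. Li, Z. Guan, S. Zou, T. Xu, Y. Liang, and G. Lan, "Faster algorithm and sharper analysis for constrained Markov decision process," arXiv:2110.10351.

[8] I. Fatkhullin, N. He, G. Lan, and F. Wolf, "Global solutions to non-convex functional constrained problems with hidden convexity," arXiv:2511.10626.

[9] D. Ying, Y. Ding, and J. Lavaei, "A dual approach to constrained Markov decision processes with entropy regularization," arXiv:2110.08923.

[10] E. Gladin, M. Lavrik-Karmazin, K. Zainullina, V. Rudenko, A. Gasnikov, and M. Takáč, "Algorithm for constrained Markov decision process with linear convergence," arXiv:2206.01666.

[11] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, "Last-iterate convergent policy gradient primal-dual methods for constrained MDPs," arXiv:2306.11700.

[12] J. Bhandari and D. Russo, "On linear convergence of policy gradient methods for finite MDPs," arXiv:2007.11120.

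[13] J. Liu, W. Li, D. Lin, K. Wei, and Z. Zhang, "On the convergence of projected policy gradient for any constant step sizes," arXiv:2311.01104.

[14] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, "Last-iterate convergence for constrained MDPs: From dual descent to primal-dual," arXiv:2610.39524.

[15] S. Supittayapornpong, L. Huang, and M. J. Neely, "Time-average optimization with non-convex decision set and its convergence," arXiv:1610.02617.

[16] M. J. Neely, "Energy-aware wireless scheduling with near-optimal backlog and convergence time tradeoffs," *IEEE/ACM Transactions on Networking*, vol. 24, 2016.

[17] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Mathematical Programming*, vol. 13, 1977.

[18] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM Journal on Optimization*, vol. 19, 2009.

[19] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *Journal of Machine Learning Research*, vol. 22, 2021.

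## Appendix

### A. Proof of Lemma 3

Write $\pi=\pi_t$ and $\pi'=\pi_{t+1}$, and take all values with respect to the reward $r+\lambda_tg$. Put $Q_s=Q^\pi(s,\cdot)$ and $\eta_s=\alpha Hd_\rho^\pi(s)\ge1/\delta$. For every $p\in\Delta_A$, the optimality condition of the projection gives
$$\eta_s\langle Q_s,p-\pi'(s)\rangle\le\langle\pi'(s)-\pi(s),\,p-\pi'(s)\rangle\le\tfrac14\|p-\pi(s)\|^2.\tag{15}$$
With $p=\pi(s)$, this shows that $\langle Q_s,\pi'(s)\rangle\ge V^\pi(s)$ at every state. Iterating the monotone Bellman operator of $\pi'$ then gives $V^{\pi'}(s)\ge\langle Q_s,\pi'(s)\rangle$.

Let $\pi^*$ be optimal at all states for this reward, and take $p=(1-\omega)\pi(s)+\omega\pi^*(s)$. Then
$$\|p-\pi(s)\|^2\le2\omega^2,\qquad\langle Q_s,\pi(s)\rangle\ge V^*(s)-e_t,\qquad\langle Q_s,\pi^*(s)\rangle\ge V^*(s)-\gamma e_t.$$
By (15),
$$0\le V^*(s)-V^{\pi'}(s)\le(1-\omega+\omega\gamma)e_t+\omega^2\delta/2.$$
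Finally, $\lambda\mapsto V_\lambda^*(s)-V_\lambda^{\pi'}(s)$ is a maximum of affine functions with slopes in $[-H,H]$. Replacing $\lambda_t$ by $\lambda_{t+1}$ therefore adds at most $H|\lambda_{t+1}-\lambda_t|$. ∎

### B. Proof of Lemma 4

The bound $\Phi_0\le2R$ follows from $e_0\le2HR$. For any $\sigma$,
$$D(\mu_\sigma)\ge V_r^{\pi_t}(\rho)+\mu_\sigma c_t\ge D(\lambda_t)-e_t+c_t(\mu_\sigma-\lambda_t).$$
The definition of $\mu_\sigma$ gives $D(\lambda_t)-D(\mu_\sigma)\ge\sigma(\lambda_t-\mu_\sigma)$. Hence
$$(c_t-\sigma)(\lambda_t-\mu_\sigma)\ge-e_t.\tag{16}$$

Let $h$ be one of the $1$-Lipschitz functions
$$h_0(\lambda)=\operatorname{dist}(\lambda,J),\qquad h_+(\lambda)=\lambda-\mu_{-\epsilon},\qquad h_-(\lambda)=\mu_\epsilon-\lambda,$$
and put $W_t=h(\lambda_t)+e_t/(2H)$. Lemma 3 and $\omega^2\delta\le H\epsilon\beta_t$ give
$$W_{t+1}-W_t\le h(\lambda_{t+1})-h(\lambda_t)+\frac{|\lambda_{t+1}-\lambda_t|}2-\frac{3e_t}{2K}+\frac{\epsilon\beta_t}4.\tag{17}$$
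Recall that $|\lambda_{t+1}-\lambda_t|\le H\beta_t$ and $\epsilon\le H\le K/3$. The following three cases are exhaustive.

(i) If $e_t\ge2HK\beta_t$, the right side of (17) is at most $(\frac74H-3H)\beta_t\le-\epsilon\beta_t/4$.

(ii) If $e_t<2HK\beta_t$ and $h(\lambda_t)<K\beta_t$, then $W_{t+1}\le2K\beta_t+\frac74H\beta_t\le3K\beta_t$.

(iii) Suppose that $h(\lambda_t)\ge K\beta_t$. Then there are $\iota\in\{\pm1\}$ and $\sigma\in\{\pm\epsilon\}$ such that $h(\lambda)=\iota(\lambda-\mu_\sigma)$ at both $\lambda_t$ and $\lambda_{t+1}$. Here $\iota\sigma=\epsilon$ for $h_0$, and $\iota\sigma=-\epsilon$ for $h_\pm$.

A step toward $\mu_\sigma$ is too short to reach it, so it is unaffected by the projection. A step away from $\mu_\sigma$ can only be shortened. Together with (16), this gives
$$x:=\iota(\lambda_{t+1}-\lambda_t)\le-\iota\beta_tc_t\le-\iota\sigma\beta_t+e_t/K.$$
The function $\psi(x)=x+|x|/2$ is increasing and $\frac32$-Lipschitz, so the terms in $e_t$ cancel in (17):
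$$W_{t+1}-W_t\le\psi(x)-\frac{3e_t}{2K}+\frac{\epsilon\beta_t}4\le\psi(-\iota\sigma\beta_t)+\frac{\epsilon\beta_t}4.$$
The last expression equals $-\epsilon\beta_t/4$ for $h_0$ and $7\epsilon\beta_t/4$ for $h_\pm$.

For $h_0$, the three cases prove (4). For $h_\pm$, they give $W_{t+1}\le\max\{W_t+2\epsilon\beta_t,\,3K\beta_t\}$. Over $N$ steps of size $\beta$, therefore,
$$h_\pm(\lambda_{t+N})\le\max\{W_t,3K\beta\}+2\epsilon\beta N.$$
Subtract $h_\pm(\lambda_t)$ and use $W_t-h_\pm(\lambda_t)\le\Phi_t$ and $-h_\pm(\lambda_t)\le\Phi_t$. The two signs together give (5). ∎

### C. Proof of Lemma 5

Since $V_r^\star\le D(\lambda_t)\le V_r^{\pi_t}(\rho)+\lambda_tc_t+e_t$, we have $u_t-\lambda c_t\le e_t+(\lambda_t-\lambda)c_t$. The projection is nonexpansive, so
$$(\lambda_t-\lambda)c_t\le\frac{(\lambda_t-\lambda)^2-(\lambda_{t+1}-\lambda)^2}{2\beta}+\frac{\beta H^2}2.$$
Summing Lemma 3 with parameter $\nu$ over the window shows that the average of $e_t$ is at most
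$$\frac{He_{T-N}}{\nu N}+\frac{H\nu\delta}2+\frac{H^3\beta}\nu.$$
Combine these bounds with $e_{T-N}\le2HR$ and $\beta H^2/2\le H^3\beta/(2\nu)$. ∎

### D. Proof of Lemma 6

Call an action $a$ *good* at $s$ if $Q_\mu^*(s,a)=V_\mu^*(s)$, and *bad* otherwise. Choose $\Delta>0$ such that $V_\mu^*(s)-Q_\mu^*(s,a)\ge\Delta$ for all bad pairs. Set $\zeta_\mu=\Delta/4$ and $k_\mu=\lceil4\delta/\Delta\rceil$.

Fix a state $s$ and a time $j$ as in the statement. Put $Q=Q_{\lambda_j}^{\pi_j}(s,\cdot)$ and $v=V_\mu^*(s)-\Delta/2$. Since
$$\|Q-Q_\mu^*(s,\cdot)\|_\infty\le e_j+H|\lambda_j-\mu|\le\Delta/4,$$
good actions have $Q(a)\ge v+\Delta/4$ and bad actions have $Q(a)\le v-\Delta/4$.

The simplex projection has the form $\pi_{j+1}(a\,|\,s)=[\pi_j(a\,|\,s)+\eta Q(a)-z]_+$ for some $z\in\mathbb R$, where $\eta=\alpha Hd_\rho^{\pi_j}(s)\ge1/\delta$. If $z\ge\eta v$, every bad action loses at least $\eta\Delta/4$ of its probability or ends at zero. If $z<\eta v$, every good action gains at least $\eta\Delta/4$, and at least one good action exists. In either case, the total probability $p_j$ of the bad actions satisfies
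$$p_{j+1}\le[p_j-\Delta/(4\delta)]_+.$$
After $k_\mu$ such steps it is zero at every state. A policy supported on good actions is optimal for the reward $r+\mu g$, which is the claim. ∎

### E. Proof of Lemma 8

The claim holds at $t=0$. Suppose that it holds through time $t\le T-2$, so that both runs have the same $\lambda_t$. Let $\Delta_t>0$ be the margin of the maximizing type at $\lambda_t$, which does not depend on $n$.

The vector $\pi_t+\alpha_t(r+\lambda_tg)$ is constant on the $n$ copies of that type. It exceeds every other entry there by at least $\alpha_t\Delta_t-1/n$. If $n\ge2/(\alpha_t\Delta_t)$, this excess is at least $1/n$, so the projection onto the simplex is uniform on those copies. A single $n$ meets this condition for all $t\le T-2$. ∎
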